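# The Optimal Contractive Drift Rate of Small-Step Langevin Chains and a Saddle Obstruction at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Contractive drift (CD) bounds the Wasserstein convergence of a Markov chain using a random mapping representation and a weight function. The Deep Contractive Drift Calculator of Qu, Blanchet and Glynn learns the weight. We determine what can be certified when the representation and the (locally integrable) weight are both chosen optimally. We consider the Langevin chain with step-size $h$, temperature $\epsilon$, and a smooth dissipative potential with bounded Hessian.

There are two main findings. First, at fixed temperature the optimal rate is $1-\Lambda h+o(h)$, where $\Lambda$ is the ground state energy of a Schrödinger operator. It equals the spectral gap of the Langevin diffusion in dimension one, and is strictly smaller unless the potential splits off a one-dimensional summand. Second, let $\epsilon$ be small and $h\le\epsilon^a$ for a fixed $a>0$. A single nondegenerate index-one saddle whose Taylor series couples the unstable coordinate to another coordinate then rules out CD under every representation, although the chain is geometrically ergodic. For analytic Morse potentials that do not split, index-one saddles are the only obstruction in this regime, which includes small step-size SGD with standard Gaussian gradient noise.

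## 1 Introduction

A convergence certificate for a Markov chain is usually a function satisfying a one-step inequality. Once such functions are sought numerically, it becomes important to know whether they exist. A failed search may call for a larger network or a better coupling, or there may be nothing to find.

For drift and minorization, this question is well understood. Those conditions characterize geometric ergodicity of irreducible aperiodic chains (Meyn and Tweedie, 2009), and Qin and Hobert (2021) bound the rates that their single-step form can deliver.

The contractive drift condition (CD) of Qu et al. (2023), which extends a condition of Steinsaltz (1999), replaces the pair by one inequality. Qu et al. (2024) turn it into an equation and solve it with neural networks, obtaining the Deep Contractive Drift Calculator (DCDC). Their existence and approximation theorems assume that a solution of the inequality, or the associated series, is finite. After a one-dimensional example, Qu et al. (2023, Section 5) suggest that CDs should also be available for Langevin sampling of multimodal targets, and that deep learning might find them.

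We show that this expectation is correct in dimension one for small steps, and that it generically fails in higher dimensions at low temperature. The difficulty is that a chain has many random mapping representations, and a lower bound must cover all of them.

The closest earlier results concern the Langevin diffusion under synchronous coupling. There, gradients are controlled by a Feynman–Kac semigroup whose potential is the smallest Hessian eigenvalue; see Cattiaux et al. (2022). The resulting bound on the spectral gap is sharp in dimension one (Chen and Wang, 1997). Arnaudon et al. (2018) extend the bound to higher dimensions and note that optimality is unclear there.

Monmarché (2023, 2026) relates the principal Feynman–Kac eigenvalue to Wasserstein contraction. The 2026 paper also shows that synchronous coupling is optimal for the unweighted distance at short times, and for the $L^1$ Wasserstein distance in dimension one. Moment stability of flows has topological obstructions (Elworthy and Rosenberg, 1996), but these are absent on convex state spaces. None of these results excludes a CD that combines a non-constant weight with a non-synchronous representation.

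Our proofs use two ideas. The first is to bound the contractive kernel of every representation from below by splitting a weight into a sum of gradient norms. The second is to apply this bound to an almost harmonic function near a saddle, where any turning of its gradient produces strict expansion. Almost harmonic functions of this kind are classical in metastability theory (Helffer and Sjöstrand, 1985; Bovier et al., 2004).

For smooth dissipative potentials with bounded Hessian, our contributions are the following.

- We compute the optimal CD rate over all representations and weights to first order in the step-size (Theorem 1), and compare it with the spectral gap (Theorem 2).
- We prove that a generic index-one saddle excludes every CD when the temperature is low and the step-size is at most a power of it (Theorem 3). If the two are polynomially related, composing polynomially many synchronous steps does not help (Theorem 4).
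- We prove a converse (Theorem 5), which gives an exact existence criterion in this regime for analytic Morse potentials that do not split.

## 2 Optimal Contractive Drift Rate

Throughout, $H\in C^\infty(\mathbb R^d)$ satisfies
$$
\|\nabla^2H(x)\|\le M,\qquad x\cdot\nabla H(x)\ge c_0|x|^2-C_0
$$
for positive constants $M,c_0,C_0$. We write $\lambda_{\min}(x)$ for the smallest eigenvalue of $\nabla^2H(x)$. Let $P$ be the kernel of
$$
X_{n+1}=X_n-h\nabla H(X_n)+\sqrt{2h\epsilon}\,Z_{n+1},\qquad Z_n\ \text{iid } N(0,I).\tag{1}
$$
For small $h$, the function $1+|x|^2$ satisfies a geometric drift condition and compact sets are small. The chain therefore converges geometrically in Wasserstein distance at every temperature.

**Example.** SGD with standard Gaussian gradient noise, $x\mapsto x-h(\nabla H(x)+Z)$, is (1) with $\epsilon=h/2$.

A *representation* is a measurable random mapping $f$ that is almost surely locally Lipschitz and has $f(x)\sim P(x,\cdot)$ for every $x$. The *synchronous* representation uses the same $Z$ at all $x$. A *weight* is a finite, Borel, locally integrable function $V$ with $\inf V>0$. With $Df(x)$ denoting the local Lipschitz constant, CD reads
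$$
KV(x):=\mathbb E\,Df(x)V(f(x))\le V(x)-U(x)\quad\text{for all }x,\qquad\inf U>0 .
$$
We define the optimal rate
$$
r_*=\inf\{r:\ KV\le rV\text{ for some representation and some weight}\}.
$$
The rate $1-\inf U/\sup V$ reported by DCDC is at least $r_*$. If $r_*<1$, a CD exists, with $U=(1-r)V$. If $r_*>1$, no CD exists, so neither the exponential nor the polynomial bounds of Qu et al. (2024) apply.

Proofs are deferred to the appendix. Let $\pi_\epsilon\propto e^{-H/\epsilon}$.

**Theorem 1.** *Fix $\epsilon>0$. As $h\to0$,*
$$
r_*=1-\Lambda h+o(h),\qquad
\Lambda:=\inf_{0\ne\varphi\in C_c^\infty}\frac{\int(\epsilon|\nabla\varphi|^2+\lambda_{\min}\varphi^2)\,d\pi_\epsilon}{\int\varphi^2\,d\pi_\epsilon}.
$$
*The synchronous representation attains this rate up to $o(h)$.*

The new part is the lower bound, in which the representation and the weight may depend arbitrarily on $h$.

We say that $H$ *splits* if $H(x)=H_1(x_1)+H_2(x_2,\dots,x_d)$ in some orthonormal coordinates. Every one-dimensional potential splits. Let $\lambda_{\rm gap}$ be the spectral gap of the diffusion with generator $\epsilon\Delta-\nabla H\cdot\nabla$.

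**Theorem 2.** *We have $\Lambda\le\lambda_{\rm gap}$, with equality if $d=1$. If $H$ does not split, then $\Lambda<\lambda_{\rm gap}$.*

*Remark.* The first sentence is known (Chen and Wang, 1997; Arnaudon et al., 2018), and the second comes from the equality case of Kato's inequality. Theorem 1 shows that no change of representation recovers this loss.

## 3 The Saddle Obstruction

### 3.1 Why do saddles matter?

We first give the intuition. Near an index-one saddle, let $g(x)$ be the probability of falling off on a given side. Then $Pg\approx g$, and the chain rule gives, for any representation,
$$
K|\nabla g|\ge|\nabla Pg|\approx|\nabla g| .
$$
So $K$ is already almost critical.

Now cut $g$ at a level $s$, so that $g-s=g_+-g_-$. Since $|\nabla g|=|\nabla g_+|+|\nabla g_-|$, the same argument gives
$$
K|\nabla g|\ge|\nabla Pg_+|+|\nabla Pg_-| .
$$
This is strictly better when the gradient lines of $g$ are curved. A similar gain arises when its level sets are curved. These gains are of a fixed polynomial order in $\epsilon$, whereas the error in $Pg\approx g$ can be pushed to any order.

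### 3.2 Non-existence under every representation

Suppose that $d\ge2$ and that, after a translation and a rotation,
$$
\nabla H(0)=0,\qquad \nabla^2H(0)=\operatorname{diag}(-\nu_1,\nu_2,\dots,\nu_d),\qquad \nu_i>0 .
$$
A monomial is *mixed* if it contains $x_1$ and at least one other variable. The saddle has *order* $k\ge1$ if the lowest-degree mixed monomial in the Taylor series of $H$ has degree $k+2$. The generic case is $k=1$, which holds unless $\partial_1\partial_i\partial_jH(0)=0$ for all $i\ge1$ and $j\ge2$.

**Theorem 3.** *Suppose that $H$ has a saddle of order $k<\infty$. There is $c>0$ such that, for every $a>0$, there is $\epsilon_0>0$ with*
$$
r_*\ge1+c\,h\,\epsilon^k\qquad\text{whenever }\epsilon\le\epsilon_0\text{ and }0<h\le\epsilon^a .
$$
*In particular, no representation and weight satisfy CD. If $k=1$, one may take any*
$$
c<\frac2\pi\sum_{i\ge1,\ j\ge2}\left(\frac{\partial_1\partial_i\partial_jH(0)}{\nu_1+\nu_i+\nu_j}\right)^2 .
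$$
*The same holds if each step of (1) is followed by projection onto a fixed closed convex set containing the saddle in its interior.*

The last sentence covers compact state spaces, where DCDC is designed to operate. Under the hypotheses of the theorem, every network bounded away from zero has $\sup(KV-V+U)>\inf U$, regardless of its size or training.

### 3.3 Multi-step contractive drift

A natural remedy is to apply CD to $F_m=f_m\circ\dots\circ f_1$, since the norm of a product of Jacobians can be much smaller than the product of their norms. For synchronous maps, polynomially many steps are not enough.

**Theorem 4.** *Suppose that $H$ has a saddle of finite order, and let the $f_i$ be synchronous. For every $a\in(0,1)$ there is $\epsilon_0>0$ such that, if*
$$
\epsilon\le\epsilon_0,\qquad \epsilon^{1/a}\le h\le\epsilon^a,\qquad 1\le m\le\epsilon^{-1/a},
$$
*then no weight satisfies $\mathbb E\,DF_m(x)V(F_m(x))\le V(x)$ for all $x$.*

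## 4 A Criterion for Existence

Recall that $H$ is *Morse* if its critical points are nondegenerate. The *index* of a critical point is the number of negative Hessian eigenvalues. Critical points of index two or more do not obstruct CD. The chain leaves such a point at the sum of the unstable rates, while $Df$ grows only at the largest of them.

**Theorem 5.** *Suppose that $H$ is Morse and has no critical point of index one. There are $c,\epsilon_0,h_0>0$ such that $r_*\le1-ch$ for all $\epsilon\le\epsilon_0$ and $h\le h_0$.*

**Corollary.** *Let $H$ be real analytic and Morse, suppose that it does not split, and fix $a>0$. For all sufficiently small $\epsilon$ and all $h\le\epsilon^a$, the chain (1) admits a CD if and only if $H$ has no critical point of index one. In particular, it admits none if $H$ has two local minima.*

## 5 Examples

### 5.1 A unimodal objective in the plane

Let $H(x)=|x|^2/2+2e^{-|x|^2/2}+bx_2$ on $\mathbb R^2$, with $b>0$ small and fixed. The critical points are $(0,s)$ with $s(1-2e^{-s^2/2})=-b$. There is a minimum near $s=-\sqrt{2\log2}$, a maximum near $s=0$, and a saddle near $s=\sqrt{2\log2}$. At the saddle, $\partial_1^2H=-b/s$ and $\partial_1^2\partial_2H=2se^{-s^2/2}\ne0$, so $k=1$.

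For SGD with standard Gaussian gradient noise, Theorem 3 gives $r_*\ge1+ch^2$ for all small $h$. Yet there is only one local minimum, so $\lambda_{\rm gap}$ stays bounded away from zero as $\epsilon\to0$, by the harmonic approximation (Cycon et al., 1987, Chapter 11). The obstruction therefore occurs even when the diffusion is not metastable.

### 5.2 Independent coordinates

Let $H(x)=\sum_{i=1}^dH_1(x_i)$, where $H_1$ satisfies our standing assumptions and is not convex, and fix any $\epsilon$. By Theorems 1 and 2, each coordinate has a CD whose rate asymptotically matches $\lambda_{\rm gap}$. This gap does not depend on $d$.

Letting $\varphi\to1$ gives the mean curvature bound (cf. Monmarché, 2023)
$$
\Lambda\le\int\min_iH_1''(x_i)\,d\pi_\epsilon\ \longrightarrow\ \inf H_1''<0\qquad(d\to\infty).
$$
By Theorem 1, for large $d$ and then small $h$, the product chain has no CD under any representation.

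## 6 Conclusions

For small-step Langevin chains, the best rate that contractive drift can certify is set by one Schrödinger eigenvalue. At low temperature in dimension two or more, a generic index-one saddle leaves no certificate to learn. Our results do not cover direction-dependent weights, non-Gaussian noise, or arbitrary representations of the multi-step kernel. They suggest that extending DCDC to non-convex landscapes requires a richer form of certificate.

## Appendix

Place a critical point of $H$ at the origin. Put $\sigma=\sqrt\epsilon$, $y=x/\sigma$ and $H_\sigma(y)=H(\sigma y)/\sigma^2$. This rescaling makes the temperature one and preserves $r_*$, $\Lambda$, $\lambda_{\rm gap}$ and $M$. Write
$$
\bar y=y-h\nabla H_\sigma(y),\quad Y=\bar y+\sqrt{2h}\,Z,\quad J=I-h\nabla^2H_\sigma(y),\quad L=\Delta-\nabla H_\sigma\cdot\nabla .
$$
Then $\nabla Pg(y)=J\,\mathbb E\nabla g(Y)$, and $\|J\|=1-h\lambda_{\min}$ when $Mh\le1$. A quantity is $O(h^\infty)$ if it is $O(h^j)$ for every $j$.

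### Lower bounds valid for every representation

For $W\ge0$, define
$$
\mathcal TW(y)=\sup\sum_i|\nabla Pg_i(y)|,
$$
where the supremum runs over finite families of compactly supported Lipschitz functions with $\sum_i|\nabla g_i|\le W$ a.e. The operator $\mathcal T$ depends only on $P$. It is monotone, positively homogeneous and superadditive.

**Lemma 1.** *If $0\le W\in C_c$ is not identically zero and $\mathcal TW\ge\lambda W$ with $\lambda>0$, then $r_*\ge\lambda$.*

*Proof.* Let $KV\le rV$. Then $K1\le rV/\inf V$ is finite and locally integrable. For $g\in C^1_c$, the function $g\circ f$ is locally Lipschitz, with gradient bounded by $Df\,|\nabla g|\circ f$. By Fubini's theorem, $\mathbb E\nabla(g\circ f)$ is the weak gradient of $Pg$. Hence $|\nabla Pg|\le K|\nabla g|$ a.e.

At each point, both sides are continuous in $\nabla g$ for the uniform norm. By separability, one null set serves all $g\in C_c^1$. Mollifying an admissible family gives smooth functions with $\sum_i|\nabla g_i|\le W+o(1)$ uniformly, and the values $\nabla Pg_i(y)$ converge. Thus $KW\ge\mathcal TW$ a.e.

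Let $s=\operatorname{ess\,sup}W/V\in(0,\infty)$. The measures $K(y,\cdot)$ do not charge null sets, so $\lambda W\le KW\le sKV\le srV$ a.e. Therefore $\lambda s\le rs$. ∎

**Lemma 2.** *Let $w_R(y)=(e^{-M|y|^2}-e^{-MR^2})_+$. There are $R_0,h_0$, depending only on $M$ and $d$, such that $\mathcal Tw_R(y)\ge(1+Mh)w_R(y)$ for all $R>0$, $|y|\ge R_0$ and $h\le h_0$.*

*Proof.* Use the compactly supported radial function with gradient $w_R(y)\hat y$, where $\hat y=y/|y|$. With $e=\bar y/|\bar y|$,
$$
\mathcal Tw_R(y)\ge(1-Mh)\,\mathbb E\big[e^{-M|Y|^2}\hat Y\cdot e\big]-e^{-MR^2}.
$$
Put $b=1+4Mh$. Completing the square, the expectation equals $b^{-d/2}e^{-M|\bar y|^2/b}\,\mathbb E[\hat Y_*\cdot e]$, where $Y_*\sim N(\bar y/b,\,2hI/b)$.

We have $|\bar y-y|\le Mh|y|$ and $1-\hat Y_*\cdot e\le2|Y_*-\bar y/b|^2/|\bar y/b|^2$. Hence $\mathbb E[\hat Y_*\cdot e]\ge1-Ch$ for $|y|\ge1$. Also $(1+Mh)^2/b\le1-Mh$ when $Mh\le1/5$.

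The first term in the display is therefore at least $(1-Ch)e^{M^2h|y|^2}e^{-M|y|^2}$. This exceeds $(1+Mh)e^{-M|y|^2}$ for $|y|\ge R_0$. Since $\mathcal Tw_R\ge0$, the claim follows. ∎

From now on, $\rho=h^{2/5}$, and $B$ is the closed ball of radius $\rho$ about $\bar y$. Note that $\mathbb P(|Y-\bar y|>\rho/4)=O(h^\infty)$.

**Lemma 3.** *(a) Let $g\in C^1(B)$ satisfy $0<b\le|\nabla g|\le3b$, and put $v_\pm=\mathbb E[\nabla g(Y);\,Y\in B,\ \pm(g(Y)-g(\bar y))>0]$. Then*
$$
\mathcal T(|\nabla g|1_B)(y)\ge|Jv_+|+|Jv_-|-O(h^\infty)b .
$$

*(b) Let $u\in C^2(B)$. Suppose that $s,s'>0$ satisfy*
$$
\rho|\nabla u(\bar y)|+\rho^2\|\nabla^2u(\bar y)\|\le s,\qquad \rho^2\sup_B\|\nabla^2u-\nabla^2u(\bar y)\|\le s',\qquad u(\bar y)>2ds+s' .
$$
*Then $u>0$ on $B$, and*
$$
\mathcal T(u1_B)(y)\ge\|J\|\,(u+h\Delta u)(\bar y)-C(hs+s')-O(h^\infty)u(\bar y).
$$

*Proof.* (a) Let $g_\pm=\min\{(g-g(\bar y))_\pm,\ b(\rho-|\cdot-\bar y|)\}$ on $B$, and let $g_\pm=0$ outside. These functions are Lipschitz and are positive on disjoint sets, so $|\nabla g_+|+|\nabla g_-|\le|\nabla g|1_B$ a.e. They equal $(g-g(\bar y))_\pm$ within distance $\rho/4$ of $\bar y$. Thus $\nabla Pg_\pm(y)=\pm Jv_\pm+O(h^\infty)b$.

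(b) Let $Q$ be the second-order Taylor polynomial of $u$ at $\bar y$, minus $s'$. Then $Q\le u$ on $B$. In an orthonormal eigenbasis $b_1,\dots,b_d$ of $\nabla^2Q$, write
$$
Q(\bar y+z)=\psi_0+\sum_{i=1}^d\psi_i(b_i\cdot z),\qquad \psi_0=Q(\bar y)-2ds>0,\quad \psi_i(0)=2s .
$$
For $i\ge1$ we have $s\le\psi_i\le3s$ on $[-\rho,\rho]$.

Choose a unit vector $b_0$ with $|Jb_0|=\|J\|$. Each vector field $\psi_ib_i$, $0\le i\le d$, is a gradient. By (a), $\mathcal T(\psi_i1_B)(y)\ge|Jb_i|\,\mathbb E[\psi_i;B]-O(h^\infty)u(\bar y)$. Now sum over $i$, using $|Jb_i|\ge\|J\|-2Mh$ for $i\ge1$ and
$$
\mathbb E[Q(Y);B]=(u+h\Delta u)(\bar y)-s'+O(h^\infty)u(\bar y).\qquad∎
$$

### Proof of Theorem 1

*Lower bound.* For $R>R_0$, let $(\Lambda_R,\phi_R)$ be the principal Dirichlet eigenpair of $-L+\lambda_{\min}$ on $\{|y|<R\}$, with $\phi_R$ extended by zero. Then $\Lambda_R\downarrow\Lambda\ge-M$. The function $\phi_R$ is continuous, and it is positive in the ball. By Schauder estimates it is locally $C^{2,3/4}$ there, since $\lambda_{\min}$ is locally Lipschitz.

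Put $W=\max(\phi_R,\eta w_{2R})$, with $\eta>0$ so small that $W=\phi_R$ on $\{|y|\le R_0\}$. The set $\{|y|\le R:\phi_R\ge\eta w_{2R}\}$ is a compact subset of the open ball. On it, Lemma 3(b) applies with $s=O(\rho)$ and $s'=O(\rho^{11/4})=o(h)$, giving uniformly
$$
\mathcal TW\ge(1-h\lambda_{\min})(\phi_R+hL\phi_R)-o(h)=(1-h\Lambda_R-o(h))W .
$$
Elsewhere Lemma 2 gives $\mathcal TW\ge(1+Mh)W$. Apply Lemma 1, let $h\to0$, and then let $R\to\infty$.

*Upper bound.* Use the synchronous representation, so that $K=(1-h\lambda_{\min})P$. By Harnack's inequality and Schauder estimates, a subsequence of $\phi_R/\phi_R(0)$ converges to a positive $C^2$ solution of $(L-\lambda_{\min})\phi=-\Lambda\phi$.

Let $\Psi_n=(1+|y|^2)^n$. Since $\nabla H_\sigma$ grows at most linearly, $P\Psi_n=\Psi_n+hL\Psi_n+O(h^2)\Psi_n$ uniformly. Dissipativity gives $\limsup_{|y|\to\infty}L\Psi_n/\Psi_n\le-2c_0n$. Fix a large integer $n$. Outside a fixed ball $B_*$, for small $h$,
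$$
K\Psi_n\le(1-\Lambda h)\Psi_n,\qquad(L-\lambda_{\min}+\Lambda)\Psi_{n+1}\le0 .
$$

Given $\eta'>0$, choose $\eta>0$ so that $u=\phi+\eta\Psi_{n+1}$ satisfies $(L-\lambda_{\min})u\le(\eta'-\Lambda)u$ everywhere. Choose $C_1$ with $u\le C_1\Psi_n$ on $B_*$, and set $V=\min(u,C_1\Psi_n)$.

The set $\{u\le C_1\Psi_n\}$ is compact. On it, use $V\le u$ near the starting point and $V\le C_1\Psi_n$ in the Gaussian tail. Taylor's formula gives $KV\le(1-(\Lambda-\eta')h+o(h))V$. Off this set, $KV\le C_1K\Psi_n\le(1-\Lambda h)V$. ∎

### Proof of Theorem 2

All integrals are against the rescaled Gibbs measure. The operator $-L$ has discrete spectrum, because $|\nabla H_\sigma|^2/4-\Delta H_\sigma/2\to\infty$. Let $g$ be an eigenfunction for $\lambda_{\rm gap}$. The integrated Bochner identity (Bakry et al., 2014) gives
$$
\lambda_{\rm gap}\int|\nabla g|^2=\int(Lg)^2=\int\big(\|\nabla^2g\|_F^2+\nabla g^\top\nabla^2H_\sigma\nabla g\big)
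\ge\int\big(|\nabla|\nabla g||^2+\lambda_{\min}|\nabla g|^2\big)\ge\Lambda\int|\nabla g|^2 .
$$

Suppose that equality holds. Then $|\nabla g|$ is a non-negative minimizer for $\Lambda$, so it is positive by Harnack's inequality. With $\mathbf n=\nabla g/|\nabla g|$,
$$
0=\|\nabla^2g\|_F^2-|\nabla|\nabla g||^2=|\nabla g|^2\|\nabla\mathbf n\|_F^2 .
$$
Thus $\mathbf n$ is constant, and after a rotation $g=g(y_1)$ with $g'>0$. Then $\partial_1H_\sigma=(g''+\lambda_{\rm gap}g)/g'$ depends only on $y_1$, so $H$ splits.

If $d=1$, let $g$ be a primitive of $\varphi\in C_c^\infty$. Then $\int(\varphi'^2+H_\sigma''\varphi^2)=\int(Lg)^2\ge\lambda_{\rm gap}\int\varphi^2$, so $\Lambda\ge\lambda_{\rm gap}$. ∎

### An almost harmonic function at the saddle

Let the origin be a saddle of order $k$. Put $\delta=\sigma^k$ and assume $h\le\sigma^{2a}$. Fix an integer $N\ge2k+1$ and then a large integer $\ell$. Define
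$$
R=\sigma^{-N/(\ell-1)},\qquad\xi(y)=\sigma^N(1+|y|^2)^\ell,\qquad\tilde L=\Delta-\sum_{i=1}^d\nu_iy_i\partial_i .
$$
Direct differentiation gives, for some $c_1>0$,
$$
\tilde L\xi\le-c_1\xi+C\sigma^N.\tag{2}
$$

We write $\tilde O(X)$ for a quantity bounded by $CR^jX$, uniformly in $h$ and in the points considered. Here $C$ may depend on $\ell$, but $j$ does not. We set
$$
\tilde o(X)=\tilde O\big((h^{1/20}+\sigma)X\big).
$$
Only finitely many exponents $j$ occur below. We fix $\ell$ so large that every $\tilde o(1)$ tends to zero as $\sigma\to0$. Since $h\le\sigma^{2a}$, an $O(h^\infty)$ term is smaller than $h$ times any power of $\sigma$.

Let $\gamma(y)=e^{-\kappa y_1^2/2}$ with $\kappa=\nu_1+h\nu_1^2/2$, and let $\nabla'=(0,\partial_2,\dots,\partial_d)$. Write $H_{[j]}$ for the degree-$j$ Taylor term of $H$. On polynomials ordered by degree, $\nu_1-\tilde L$ is triangular with positive diagonal. We may therefore define
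$$
p_*=-(\nu_1-\tilde L)^{-1}\partial_1H_{[k+2]},\qquad\Theta=\nabla(\nabla'p_*).
$$
The top-degree monomials of $p_*$ are those of $\partial_1H_{[k+2]}$, and one of them involves a variable other than $y_1$. Hence $\nabla'p_*$ has degree exactly $k$, and $\Theta\not\equiv0$.

**Lemma 4.** *There is a function $g$ whose gradient is $\gamma$ times a polynomial vector field with bounded degree and coefficients, and which has the following properties. Put $W_0=|\nabla g|$ and $\mathbf n=\nabla g/W_0$. On $\{|y|\le3R\}$,*
$$
\nabla Pg-\nabla g=\tilde O(h\sigma^{N+1}\gamma),\qquad \nabla g/\gamma=e_1+\tilde O(\sigma),\qquad\mathbf n=e_1+\delta\nabla'p_*+\tilde o(\delta).
$$
*The last two estimates may be differentiated up to $k+3$ times.*

*Proof.* Let $A=I-h\nabla^2H(0)=\operatorname{diag}(a_1,\dots,a_d)$, so that $a_1^2=1+2h\kappa$. Let $P_0u(y)=\mathbb E\,u(Ay+\sqrt{2h}Z)$. Then $Pu(y)=(P_0u)(y+h\beta(y))$, where, in $C^1$,
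$$
\beta=\sum_{i=1}^N\sigma^i\beta_i+\tilde O(\sigma^{N+1}),\qquad\beta_i=-A^{-1}\nabla H_{[i+2]} .
$$

For a polynomial $p$, completing the square gives
$$
P_0(\gamma p)(y)=\frac{\gamma(y)}{a_1}\,\mathbb E\,p\Big(\frac{y_1+\sqrt{2h}Z_1}{a_1},\,(a_jy_j+\sqrt{2h}Z_j)_{j\ge2}\Big)=:\gamma\,(p-h\mathcal G_hp).
$$
On polynomials of bounded degree, $\mathcal G_h=\nu_1-\tilde L+O(h)$, so $\mathcal G_h^{-1}=(\nu_1-\tilde L)^{-1}+O(h)$. These operators preserve polynomials in $y_1$ alone.

The function $g_0(y)=\int_0^{y_1}e^{-\kappa t^2/2}dt$ satisfies $P_0g_0=g_0$. Indeed, both sides are odd functions of $y_1$ with derivative $a_1P_0\gamma=\gamma$.

We seek $g=g_0+\gamma\sum_{i=1}^N\sigma^ip_i$. With $F=P_0g$,
$$
\frac{Pg-g}{h}=-\gamma\sum_{i=1}^N\sigma^i\mathcal G_hp_i+\frac{F(y+h\beta)-F(y)}{h}.
$$
Every derivative of $F$ is $\gamma$ times a polynomial, and $\gamma$ changes by a bounded factor between $y$ and $y+h\beta$. By Taylor's formula, the last fraction equals
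$$
\gamma\sum_{i=1}^N\sigma^iq_i+\tilde O(\sigma^{N+1}\gamma),
$$
with the same bound on the gradient of the remainder. Here $q_i$ is a polynomial determined by $p_1,\dots,p_{i-1}$ and $\beta_1,\dots,\beta_i$, and it involves only non-negative powers of $h$. Define $p_i=\mathcal G_h^{-1}q_i$ recursively. The coefficients stay bounded as $h\to0$, and the first two estimates follow.

For $i<k$, the first component of $\beta_i$ depends only on $y_1$. By induction, so do $q_i$ and $p_i$. It follows that $q_k+a_1^{-1}\partial_1H_{[k+2]}$ depends only on $y_1$. Hence $\nabla'p_k=\nabla'p_*+O(h)$ coefficientwise, and $\nabla'g/\gamma=\delta\nabla'p_k+\tilde O(\delta\sigma)$. Normalizing gives the third estimate.

Since $\nabla g/\gamma$ is a polynomial, the same bounds hold for the derivatives. ∎

The next lemma makes the gain of Section 3.1 quantitative.

**Lemma 5.** *Let $\Gamma=\frac2\pi\|\Theta\|_F^2$. For $|y|\le R$,*
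$$
\mathcal T(W_01_B)(y)\ge W_0(y)\big(1+h\delta^2(\Gamma(y)-\tilde o(1))\big).
$$

*Proof.* Let $\bar W=W_0(\bar y)$, $\bar{\mathbf n}=\mathbf n(\bar y)$ and $\Pi=I-\bar{\mathbf n}\bar{\mathbf n}^\top$. Put
$$
G=\nabla\mathbf n(\bar y)=\Pi\nabla^2g(\bar y)/\bar W,\qquad \theta=G\bar{\mathbf n},\qquad S=G\Pi .
$$
The matrix $S$ is symmetric. By Lemma 4 and $|\bar y-y|=\tilde O(h)$,
$$
|\theta|^2+\|S\|_F^2=\|G\|_F^2=\delta^2\big(\|\Theta(y)\|_F^2+\tilde o(1)\big).\tag{3}
$$
For $\bar y+z\in B$, write $t=\bar{\mathbf n}\cdot z$. Then $Gz=t\theta+Sz$, and at $\bar y+z$,
$$
W_0=\bar W(1+\tilde O(\rho)),\qquad\mathbf n=\bar{\mathbf n}+Gz+\tilde O(\delta\rho^2).
$$

*Step 1: flatten the level sets.* On $B$, let $\tilde g=g+\frac12\bar W\,(tGz-z)\cdot Sz$. Its gradient is
$$
\nabla\tilde g=W_0\mathbf n+\bar W(-Sz+q\,\bar{\mathbf n}+\omega),\qquad q=t\,\theta\cdot Sz+\tfrac12|Sz|^2,
$$
where $\omega\perp\bar{\mathbf n}$ and $\omega=\tilde O(\delta^2|z|^2)$. Since $-2Gz\cdot Sz+2q+|Sz|^2=0$, squaring gives
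$$
|\nabla\tilde g|=W_0\big(1+\tilde O(\delta^2\rho^3)\big)=W_0\big(1+\tilde o(h\delta^2)\big).
$$
Let $v_\pm$ be the vectors of Lemma 3(a) for $\tilde g$. That lemma yields
$$
\mathcal T(W_01_B)(y)\ge|Jv_+|+|Jv_-|-\tilde o(h\delta^2\bar W).\tag{4}
$$

With $z=\sqrt{2h}Z$, we have $\mathbb E\,Sz=0$ and $\mathbb E\,q=h\|S\|_F^2$. The complement of $B$ contributes only $O(h^\infty)\bar W$ to the expectations, because $|\nabla g(\bar y+z)|\le C\bar We^{CR|z|}(R+|z|)^C$. Hence
$$
J(v_++v_-)=\nabla Pg(y)+\bar WJ\big(h\|S\|_F^2\,\bar{\mathbf n}+\mathbb E\,\omega\big)+O(h^\infty)\bar W .
$$
Take the inner product with $\mathbf n(y)$, and use $J\mathbf n(y)=\bar{\mathbf n}+\tilde O(h)$ and Lemma 4. This gives
$$
|Jv_++Jv_-|\ge W_0(y)+\bar W\big(h\|S\|_F^2-\tilde o(h\delta^2)\big).\tag{5}
$$

*Step 2: compare the two halves.* On $B$,
$$
\tilde g-\tilde g(\bar y)=\bar W(t+\tilde O(\rho^2)),\quad
\bar{\mathbf n}\cdot\nabla\tilde g=\bar W(1+\tilde O(\rho)),\quad
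\Pi\nabla\tilde g=\bar W(t\theta+\tilde O(\delta\rho^2)).
$$
Thus $\tilde g-\tilde g(\bar y)$ has the sign of $t$, except on an event $\{|t|\le\tilde O(\rho^2)\}$ of probability $\tilde O(h^{3/10})$. Since $\mathbb E\,t_+=\sqrt{h/\pi}$,
$$
\bar{\mathbf n}\cdot v_\pm=\bar W\big(\tfrac12+\tilde o(1)\big),\qquad
\Pi v_\pm=\bar W\big(\pm\sqrt{h/\pi}\;\theta+\tilde o(\delta\sqrt h)\big).
$$
Consequently $|v_+\wedge v_-|^2=\bar W^4\big(h|\theta|^2/\pi+\tilde o(h\delta^2)\big)$.

For nonzero vectors $v,v'$,
$$
|v|+|v'|-|v+v'|=\frac{2(|v||v'|-v\cdot v')}{|v|+|v'|+|v+v'|}\ge\frac{|v\wedge v'|^2}{2|v||v'|(|v|+|v'|)} .
$$
The matrix $J$ changes lengths and areas by factors $1+O(h)$. Therefore
$$
|Jv_+|+|Jv_-|-|Jv_++Jv_-|\ge\bar W\big(\tfrac2\pi h|\theta|^2-\tilde o(h\delta^2)\big).\tag{6}
$$
Combining (3)–(6) with $\bar W=W_0(y)(1+\tilde O(h))$ proves the lemma. ∎

### Proof of Theorem 3

Take $N=2k+1$. Let $\bar\Gamma>0$ be the mean of $\Gamma$ under $N(0,\operatorname{diag}(1/\nu_i))$, the invariant law of $\tilde L$. Expansion in Hermite polynomials gives a polynomial $\zeta$ with $\tilde L\zeta=\bar\Gamma-\Gamma$. Put
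$$
\chi=e^{\delta^2\zeta-\xi},\qquad W=\max\big(W_0\chi1_{\{|y|\le R\}},\ \eta w_{2R}\big),\qquad\eta=\tfrac12e^{-\nu_1R_0^2}.
$$

Let $\mathcal A=\{|y|\le R:W_0\chi\ge\eta w_{2R}\}$. For small $\sigma$, this set contains $\{|y|\le R_0\}$. On $\mathcal A$ we have $\xi\le M|y|^2+C$, so $\xi=\tilde O(1)$ there. Because $\sigma^NR^{2\ell-2}=\sigma^{-N}\to\infty$, the same inequality forces $\mathcal A\subset\{|y|\le R/2\}$. Thus $W\in C_c$. Off $\mathcal A$, Lemma 2 gives $\mathcal TW\ge(1+Mh)W$.

Fix $y\in\mathcal A$. We split $W_0\chi$ into a constant multiple of $W_0$ and a small remainder. Define
$$
D=(\delta^2+\xi(y))W(y),\qquad\chi_0=\chi(y)-h^{1/3}D/W_0(y),\qquad u=W_0\,(\chi-\chi_0).
$$
Then $\chi_0=\chi(y)(1-\tilde o(1))$ and $u(y)=h^{1/3}D$. Within distance $2\rho$ of $y$, the derivatives of $u$ of orders one to three are $\tilde O(D)$.

Since $\rho=h^{1/3}h^{1/15}$, Lemma 3(b) applies with $s=\tilde O(\rho D)$ and $s'=\tilde O(\rho^3D)$. It gives
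$$
\mathcal T(u1_B)(y)\ge u(y)+hLu(y)-\tilde o(hD).
$$

By Lemma 4, $-\nabla H_\sigma+2\nabla\log W_0=-(\nu_iy_i)_{i\le d}+\tilde o(1)$. Hence, at $y$,
$$
Lu=(\chi-\chi_0)LW_0+W_0\big(L\chi+2\nabla\log W_0\cdot\nabla\chi\big)=W_0\tilde L\chi+\tilde o(D).
$$
By (2),
$$
\tilde L\chi\ge\chi\,\tilde L\log\chi\ge\chi\big(\delta^2(\bar\Gamma-\Gamma)+c_1\xi-C\sigma\delta^2\big).
$$
The term $c_1\xi$ absorbs the part of the error that is proportional to $\xi$. Therefore
$$
\mathcal T(u1_B)(y)\ge u(y)+h\delta^2W(y)\big(\bar\Gamma-\Gamma(y)-\tilde o(1)\big).
$$

On $B$ we have $W\ge\chi_0W_0+u$. Superadditivity and Lemma 5 now give
$$
\mathcal TW(y)\ge\big(1+h\delta^2(\bar\Gamma-\tilde o(1))\big)W(y).
$$
Since $\delta^2=\epsilon^k$, Lemma 1 proves the theorem for any $c<\bar\Gamma$. If $k=1$, then $\partial_i\partial_jp_*=-\partial_1\partial_i\partial_jH(0)/(\nu_1+\nu_i+\nu_j)$, which gives the stated constant.

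Finally, consider the projected chain. In the original coordinates, $W$ and all test functions used above are supported within distance $2\sigma R\to0$ of the saddle, and hence in the interior of the convex set. Projection sends exterior points to the boundary, so it does not change $Pg$ for these test functions. The projected kernel is also absolutely continuous on the interior. The proof of Lemma 1 therefore applies with test functions restricted to the interior. ∎

### Proof of Theorem 4

Take $N>2k+2(k+1)/a$, and now put $\chi=(1-\xi)_+$ and $W=\chi W_0$. These functions are supported in $\{|y|\le R\}$.

Let $\mathcal C=\{v\ne0:|(v_2,\dots,v_d)|\le v_1\}$. For $|y|\le3R$, the matrix $J=A+\tilde O(h\sigma)$ maps $\mathcal C$ into itself. Moreover $\nabla g\cdot v=\gamma v_1(1+\tilde O(\sigma))>0$ for $v\in\mathcal C$. Define
$$
\Phi(y,v)=\chi(y)\,(\nabla g(y)\cdot v)\,1_{\mathcal C}(v)\ge0 .
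$$
We claim that
$$
\mathbb E\,\Phi(Y,Jv)\ge(1-Ch\sigma^N)\Phi(y,v),\qquad
|Jv|\,\mathbb E\,W(Y)\ge(1+c\delta^2h^k)\Phi(y,v).\tag{7}
$$

To prove this, assume $\Phi(y,v)>0$ and put $\varphi=\nabla g(\cdot)\cdot Jv$. Then $\Phi(Y,Jv)\ge(1-\xi(Y))\varphi(Y)1_B(Y)$. Lemma 4 gives
$$
\mathbb E[\varphi(Y);B]=(\nabla g(y)\cdot v)\,(1+O(h\sigma^N)).
$$
Since $\nabla\log\varphi=\nabla\log\gamma+\tilde O(\sigma)$, Taylor's formula gives
$$
\mathbb E\big[(\xi(Y)-\xi(y))\varphi(Y);B\big]=h\,(\nabla g(y)\cdot v)\big(\tilde L\xi(y)+\tilde o(\xi(y))\big).
$$
Together with (2), these show that
$$
\mathbb E\,\Phi(Y,Jv)\ge(\nabla g(y)\cdot v)\big[1-\xi(y)+h\big(\tfrac12c_1\xi(y)-C\sigma^N\big)\big].
$$

If $\xi(y)\ge1/2$, the right side is at least $(1+ch)\Phi(y,v)$. Both parts of (7) follow, because $|Jv|W(Y)\ge\Phi(Y,Jv)$.

If $\xi(y)<1/2$, the first part follows at once. For the second, let $e=Jv/|Jv|$ and note that
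$$
|Jv|W(Y)-\Phi(Y,Jv)=\tfrac12|Jv|\,W(Y)\,|\mathbf n(Y)-e|^2 .
$$
On $\{|Z|\le1\}$ we have $|Jv|W(Y)\ge c\,\Phi(y,v)$. On the same event, $\mathbf n(Y)-e$ is a polynomial of degree $k$ in $Z$, up to an error $\tilde O(\delta h^{(k+1)/2})$.

Since $\nabla'p_*$ has degree exactly $k$, some degree-$k$ coefficient of this polynomial has size at least $c\delta h^{k/2}$. Equivalence of norms on polynomials gives $\mathbb E[|\mathbf n(Y)-e|^2;|Z|\le1]\ge c\delta^2h^k$. As $h\sigma^N=o(\delta^2h^k)$, this proves (7).

Now start from $Y_0=y$ with $W(y)>0$, and set $v_0=\mathbf n(y)$ and $v_{i+1}=J(Y_i)v_i$. Then $DF_m(y)\ge|v_m|$ and $\Phi(y,v_0)=W(y)$. By (7) and the Markov property,
$$
\mathbb E\,DF_m(y)W(F_m(y))\ge\lambda W(y),\qquad\lambda=(1+c\delta^2h^k)(1-Ch\sigma^N)^{m-1}.
$$
Our choice of $N$ gives $m\sigma^N=o(\delta^2h^k)$, so $\lambda>1$. If $V$ satisfied the inequality in the theorem, then $s=\sup W/V\in(0,\infty)$ would satisfy $\lambda s\le s$, a contradiction. ∎

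### Proof of Theorem 5

There are finitely many critical points. At one of index $j$, use centered eigen-coordinates in which the negative Hessian eigenvalues are $-\mu_1,\dots,-\mu_j$. For $p>1$, put
$$
q=\tfrac12\sum_{i\le j}\mu_iy_i^2,\qquad\Sigma=\sum_{i\le j}\mu_i,\qquad t=\frac1{1+q/p},\qquad\psi=(p-1)\log t .
$$
At a minimum this gives $\psi=0$.

Let $H_0$ be the quadratic approximation of $H$ at the critical point, and let $L_0=\Delta-\nabla H_0\cdot\nabla$. For $j\ge2$, differentiation gives
$$
L_0\psi+|\nabla\psi|^2=-(1-1/p)\big[t\Sigma+t(1-t)|\nabla q|^2\big]\le-\Sigma+O(1/p).
$$
The inequality follows from $t|\nabla q|^2\ge2p(1-t)\min_i\mu_i$ by minimizing the bracket over $t$. Also $\nabla H_0\cdot\nabla\psi\le2Mp$.

Hence, for $0<\vartheta\le1/4$, the function $\Psi_0=\vartheta H_0+\psi$ satisfies
$$
L_0\Psi_0+|\nabla\Psi_0|^2-\lambda_{\min}(\nabla^2H_0)\le
\begin{cases}\max_i\mu_i-\Sigma+O(1/p)+C_p\vartheta,&j\ge2,\\ -\lambda_{\min}(\nabla^2H_0)+C\vartheta,&j=0.\end{cases}\tag{8}
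$$
Fix $p$ large and then $\vartheta$ small, so that the right side is at most $-2c$ at every critical point, for some $c\in(0,1/2)$.

Cut off each $\psi$ smoothly between radii $2R_1$ and $4R_1$. Because $\psi$ grows logarithmically, its first and second derivatives remain bounded independently of $R_1\ge1$. Let $\Psi$ be $\vartheta H_\sigma$ plus these cut-off functions, centered at the rescaled critical points. Their supports are disjoint for small $\sigma$. Then $V=e^\Psi$ is a weight, and $\nabla^2\Psi$ is bounded.

For the synchronous representation, the quadratic upper bound on $\Psi$ and a Gaussian integral give, for small $h$,
$$
\frac1h\log\frac{KV}V\le-\nabla\Psi\cdot\nabla H_\sigma+(1+Ch)|\nabla\Psi|^2+Ch|\nabla H_\sigma|^2+C
\le-\frac\vartheta2|\nabla H_\sigma|^2+C|\nabla H_\sigma|+C,
$$
where $C$ is independent of $R_1$.

By nondegeneracy and dissipativity, $|\nabla H_\sigma|$ is at least a constant times the distance to the rescaled critical set. Fix $R_1$ so that the last expression is at most $-1$ when this distance exceeds $R_1$.

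Within distance $R_1$ of a critical point, Taylor's formula gives
$$
KV/V=1+h\big(L\Psi+|\nabla\Psi|^2-\lambda_{\min}\big)+o(h),
$$
uniformly in small $\sigma$. As $\sigma\to0$, the bracket converges uniformly to the left side of (8). Thus $KV\le(1-ch)V$ everywhere when $h$ and $\sigma$ are small. ∎

### Proof of the Corollary

If there is no critical point of index one, apply Theorem 5. Otherwise, take such a point. If its Taylor series had no mixed monomial, analyticity would give $\partial_1\partial_jH\equiv0$ for all $j\ge2$, and $H$ would split. So its order is finite, and Theorem 3 applies.

Finally, $H$ is a coercive Morse function on $\mathbb R^d$. By the Morse inequalities, the number of index-one critical points is at least the number of local minima minus one. ∎
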